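# Machines versus Cores: A Speedup Limit for Size-Constrained Submodular Maximization with Value Queries in Constant MapReduce Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Dey, and Kuhnle observed that the two-round distributed greedy algorithm for selecting $k$ out of $n$ elements stops getting faster at about $\sqrt{n/k}$ machines. Their response was to parallelize within each machine. We prove that this limit applies to every algorithm for size-constrained monotone submodular maximization in the value query model.

Fix the number $r$ of rounds and any positive approximation ratio. Suppose there are $\ell\le\mathrm{poly}(n)$ machines and $\ln n\le k\le c_0n$, for a small constant $c_0$. Then some machine must make
$$\Omega\big(n/\ell+k(n/k)^{1/r}\big)$$
queries, even if every machine holds the whole ground set and communication between rounds is unlimited. For every fixed ratio below $1/2$, we give an algorithm that matches this bound up to a constant factor.

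In two rounds, polynomially many single-core machines therefore need $\Omega(\sqrt{nk})$ parallel query steps. By contrast, $O(\log k\log n)$ steps are known to suffice for a constant ratio with $O(n)$ cores grouped into multi-core machines. The main tool is a tail bound on the number of heavy coordinates that adaptive linear measurements can locate under bounded noise.

## 1 Introduction

We consider the maximization of a monotone submodular function over sets of at most $k$ out of $n$ elements (SMCC). Evaluating the function is usually the expensive part of the computation. The running time on a cluster is then governed by the number of queries made on its busiest machine.

| Reference | Ratio | Queries per machine |
|---|---|---|
| RandGreeDI (Barbosa et al., 2015) | $\frac12(1-1/e)$ | $O(k\sqrt{nk})$ |
| Liu and Vondrák (2019) | $\frac12-\varepsilon$ | $O(\sqrt{nk}\log k)$ |
| R-DASH (Chen et al., 2022) | $\frac12(1-1/e-\varepsilon)$ | $O(\sqrt{nk}\log k)$ |
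| L-Dist (Chen et al., 2022) | $\frac18$ | $O(\sqrt{nk\log n})$ |
| **Upper bound (Theorem 2)** | $\frac12-\varepsilon$ | $O(\sqrt{nk})$ |
| **Lower bound (Corollary 1)** | any positive constant | $\Omega(\sqrt{nk})$ |

*Table 1: Two-round algorithms, each with its best number of machines and with $\varepsilon$ fixed. The earlier bounds hold in expectation or with high probability. The lower bound assumes $\ell\le\mathrm{poly}(n)$ and $\ln n\le k\le c_0n$.*

**Adding Machines.** In the usual two-round MapReduce (MR) scheme, each of $\ell$ machines processes $n/\ell$ elements, and a primary machine then processes about $k\ell$. Chen, Dey, and Kuhnle (2022, Experiment 3) calculate that RandGreeDI is consequently fastest at $\ell=\sqrt{n/k}$. They also measure a slowdown beyond that point.

**Adding Cores.** This slowdown is one of their motivations for MR algorithms of low adaptive complexity, such as R-DASH, which can use many cores inside each machine. The calculation concerns only one scheme, however. Another algorithm might duplicate data, spread its second round over all machines, or test many elements with one query. This leaves two questions.

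*Q1: With a fixed number of MR rounds, how far can additional machines reduce the running time? Q2: Is parallelism inside a machine necessary for polylogarithmic time?*

### 1.1 Contributions

The *load* of an algorithm is the largest number of queries that one machine makes in one round. Our main result bounds the load from below, with no restriction on memory, communication, or query size.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le n$ and $0<\alpha\le1$. Suppose a randomized value-query algorithm for SMCC has expected ratio $\alpha$, and uses $r\ge1$ rounds, $\ell\ge1$ machines, and load at most $T\ge1$. Then*
$$T+k\ \ge\ \frac{c\,\alpha^4}{r^3}\cdot k\Big(\frac nk\Big)^{1/r}\cdot\Big(\frac{\alpha}{20\,r\ell n}\Big)^{80r/(\alpha k)}.\tag{1}$$
*This holds even if the guarantee is required only for integer-valued functions with values $O(rn^2/\alpha)$.*

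For fixed $r$ and $\alpha$, the last factor is bounded below by a constant once $k=\Omega(\log(n\ell))$. Some such factor is unavoidable, because $\binom nk$ machines solve the problem with one query each.

The second result is a matching algorithm.

**Theorem 2.** *Fix $r\ge1$ and $0<\varepsilon<1/2$. For all $k\le n$ and $\ell\ge1$, there is an $r$-round algorithm on $\ell$ machines with expected ratio $1/2-\varepsilon$ and load $O(T^*)$, where*
$$T^*=n/\ell+k(n/k)^{1/r}.$$
*With $P$ cores per machine, it takes $O(T^*/P+k)$ parallel query steps.*

Together, the theorems answer Q1 for ratios below $1/2$.

**Corollary 1.** *Fix $r\ge1$, $\alpha\in(0,1]$, and $d\ge1$. There is $c_0>0$ such that the following holds whenever $\ell\le n^d$ and $\ln n\le k\le c_0n$. Every $r$-round algorithm with ratio $\alpha$ has load $\Omega(T^*)$, and it takes $\Omega(T^*/P)$ steps with $P$ cores per machine. If $\alpha<1/2$, the load bound is tight, and the step bound is tight for $P\le(n/k)^{1/r}$.*

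In this range, two-round algorithms gain at most a constant factor from using more than $\sqrt{n/k}$ machines. The load of L-Dist, at its best $\ell$, can be improved by a factor of $O(\sqrt{\log n})$ at most.

The answer to Q2 is yes: polylogarithmic time in $r$ rounds requires $\widetilde\Omega(k(n/k)^{1/r})$ cores per machine. The dependence on $r$ in (1) also gives a round lower bound.

**Corollary 2.** *Fix $\alpha\in(0,1]$ and $d\ge1$. Let $\ell\le n^d$ and $k\ge\ln^2n$, with $n/k$ sufficiently large. An algorithm with ratio $\alpha$ and load at most $k$ needs $\Omega\big(\log(n/k)/\log\log(n/k)\big)$ rounds.*

### 1.2 Organization

Section 2 proves the tail bound for linear measurements. Section 3 uses it to prove Theorem 1. Section 4 gives the algorithm, and Section 5 derives the corollaries. The three external facts used in the proofs of the theorems are stated in Appendix A.

### 1.3 Preliminaries

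Let $\mathcal N$ be a ground set of size $n$, and let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ be monotone and submodular. We write $\Delta(x\mid S)=f(S\cup\{x\})-f(S)$ and $\mathrm{OPT}=\max_{|S|\le k}f(S)$. An algorithm has ratio $\alpha$ if its output $S$ has size at most $k$ and satisfies $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$ for every $f$. For a vector $w$, we write $w(S)=\sum_{x\in S}w(x)$.

**Rounds and Load.** The algorithm learns about $f$ only through value queries. At the start of a round, every machine knows all queries and answers from earlier rounds, as well as all random bits. During the round, it makes up to $T$ adaptive queries to arbitrary subsets of $\mathcal N$, without hearing from other machines. The output is any function of the complete history after round $r$.

Every value-query MR algorithm fits this model. For example, R-DASH and L-Dist have $r=2$. The case $T=1$ is the adaptive complexity model, and the case $\ell=1$ is sequential query complexity.

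All procedures are measurable. On answer sequences that cannot occur, we extend them arbitrarily, subject to their query and size limits.

**Cores and Steps.** In one *step*, each of a machine's $P$ cores evaluates one query. A round lasts until its slowest machine finishes. An algorithm that takes $D$ steps in total has load at most $PD$.

The lower bounds of Corollary 1 extend to expected cost. Stopping at $2/\alpha$ times the expected cost loses at most $\alpha/2$ in the ratio, by Markov's inequality.

### 1.4 Related Work

**MapReduce Algorithms.** Our algorithm refines the sample-and-prune method of Kumar et al. (2013) and its two-round form due to Liu and Vondrák (2019). Lucic et al. (2016) give another multi-round reduction of the ground set. Our addition is a way to use only constantly many guesses of $\mathrm{OPT}$, based on the sampled greedy step of Mirzasoleiman et al. (2015).

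**Distributed Lower Bounds.** The bounds of Mirrokni and Zadimoghaddam (2015), Assadi and Khanna (2018), and Feldman et al. (2020) rely on limits to what a machine can see or send. Our model has neither limit. It is the submodular counterpart of the intermittent communication model of convex optimization (Woodworth et al., 2021).

**Adaptivity and Query Lower Bounds.** Balkanski and Singer (2018) prove that a constant ratio needs $\Omega(\log n/\log\log n)$ adaptive rounds. Li et al. (2020) give further bounds near the ratio $1-1/e$. Hiding information in successive layers, as we do, comes from this line of work and from Karp et al. (1988).

Peng and Rubinstein (2025) prove that $\widetilde\Omega(n)$ queries are needed in total, already for additive functions. For constant $r$, these results give a load of $\widetilde\Omega(n/\ell)+\Omega(\log n/\log\log n)$, which is only polylogarithmic at $\ell=n$. We know of no earlier polynomial bound in that regime.

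**Linear Measurements.** Arias-Castro et al. (2013) and Price and Woodruff (2013) bound the power of adaptive measurements under Gaussian noise. We need bounded noise, and a tail bound strong enough for a union bound over all machines. Our proof borrows an idea from Klauck's (2010) direct product theorem for disjointness: compare the true input with one that contains additional witnesses.

## 2 Locating Heavy Coordinates with Linear Measurements

Define
$$\varphi(a)=\tfrac2\pi\cos^2a\quad\text{for }|a|\le\pi/2,\qquad \varphi(a)=0\quad\text{otherwise}.$$
This probability density is continuous, even, and log-concave. For $\xi\in\mathbb R^m$, let $\Phi(\xi)=\prod_i\varphi(\xi_i)$.

**Theorem 3.** *Let $m,T\ge1$ be integers, $H\ge1$, $0<p<1$, and $K,\theta>0$. Let $z\in\{0,1\}^m$ have independent Bernoulli$(p)$ entries, and let $\xi$ be independent of $z$ with density $\Phi$. Suppose a procedure adaptively chooses $T$ vectors, observes their exact inner products with $Hz+\xi$, and outputs $S\subseteq[m]$ with $|S|\le K$. Then*
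$$\Pr\big(z(S)\ge\theta\big)\le\left(\frac{1400\,p\,(K+H^2T)}{\theta}\right)^{\theta/2}.$$

Informally, one linear measurement is worth no more than inspecting $O(H^2)$ coordinates. We assume $m>T$, adding unused coordinates if necessary.

### 2.1 Analysis of Fixed Measurements

Fix a $T\times m$ matrix $V$ with orthonormal rows. The density of $V\xi$ is
$$\rho(y)=\rho_V(y)=\int_{F_y}\Phi,\qquad F_y=\{\xi:V\xi=y\},$$
where the integral uses $(m-T)$-dimensional Lebesgue measure. This density is even, and it is log-concave by Fact 1.

Our goal is Lemma 4, which says that sparse random shifts of size $H$ cannot reduce $\rho$ much on average.

**Lemma 1.** *For all $y$, we have $\rho(y)\le1$ and $\sqrt{\rho(y)}\le2^{T+1}e^{-\|y\|^2/(2\pi^2)}$.*

*Proof.* The first bound follows from Fact 2, since $2/\pi<2^{-1/2}$. It also gives the second bound at $y=0$.

For $y\ne0$, let $D=\{y':\langle y',y\rangle\ge0\}$. Since $\rho$ is even and at most one, $\int_D\sqrt\rho\ge1/2$. By log-concavity,
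$$\tfrac12\sqrt{\rho(y)}\le\int_D\rho\Big(\frac{y+y'}2\Big)\,dy'=2^T\Pr\big(\langle\xi,V^\top y\rangle\ge\|y\|^2/2\big).$$
Now apply Fact 3, using $\|V^\top y\|=\|y\|$. ∎

The next lemma limits the number of noise coordinates that the measurements force toward the ends of their range.

**Lemma 2.** *Suppose $\rho(y)>0$. Let $\mu$ be the probability measure on $F_y$ with density $\Phi/\rho(y)$, and let*
$$Y=\{i:\mathbb E_\mu[1/\cos^2\xi_i]>150\}.$$
*Then $|Y|\le\ln(2/\rho(y))$.*

*Proof.* Assume $Y\neq\emptyset$, since otherwise the claim follows from $\rho\le1$. Fix $i\in Y$ and write $X=\cos\xi_i$. We first show that $\mathbb E_\mu X^2\le1/25$, by a standard moment comparison of Berwald–Borell type.

Let $\nu$ be the probability measure on $F_y$ with density proportional to
$$\mathbf 1\{|\xi_i|<\pi/2\}\prod_{j\ne i}\varphi(\xi_j).$$
This density is log-concave, and $X$ is positive and concave where the density is positive. By Fact 1, the function $G(u)=\nu(X>u)$ is log-concave on $[0,\infty)$. Since $G(0)=1$, it follows that $G(u+v)\le G(u)G(v)$. Hence
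$$\frac{\mathbb E_\nu X^4}{24}=\int_0^\infty\!\!\int_0^\infty uv\,G(u+v)\,du\,dv\le\Big(\int_0^\infty uG(u)\,du\Big)^2=\frac{(\mathbb E_\nu X^2)^2}4 .$$
Because $d\mu=X^2\,d\nu/\mathbb E_\nu X^2$, we obtain
$$\mathbb E_\mu X^2=\frac{\mathbb E_\nu X^4}{\mathbb E_\nu X^2}\le6\,\mathbb E_\nu X^2=\frac6{\mathbb E_\mu X^{-2}}\le\frac1{25}.$$

By Markov's inequality, the average of $\cos^2\xi_i$ over $i\in Y$ is at most $2/25$ with $\mu$-probability at least $1/2$. On this event, the AM–GM inequality gives
$$\prod_{i\in Y}\frac4\pi\cos\xi_i\le\Big(\frac{4\sqrt2}{5\pi}\Big)^{|Y|}\le e^{-|Y|}.$$

Form $\widetilde\Phi$ from $\Phi$ by replacing each factor indexed by $Y$ with the density $\frac12\cos a$ on $[-\pi/2,\pi/2]$. Then $\Phi=\widetilde\Phi\prod_{i\in Y}\frac4\pi\cos\xi_i$. Integrating over the event above and applying Fact 2 to $\widetilde\Phi$ gives
$$\frac{\rho(y)}2\le e^{-|Y|}\int_{F_y}\widetilde\Phi\le e^{-|Y|}.\qquad∎$$

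Set $B=151H^2T$. Define $\psi(u)=u\,(B+\ln(1/u))$ for $0<u\le1$, and $\psi(0)=0$. The function $\psi$ is concave.

**Lemma 3.** *For every $I\subseteq[m]$ and every $y$,*
$$\sum_{i\in I}\big[\rho(y+HVe_i)+\rho(y-HVe_i)-2\rho(y)\big]\ge-2\psi(\rho(y)).$$

*Proof.* The case $\rho(y)=0$ is immediate. Otherwise, take $\mu$ and $Y$ from Lemma 2.

For $|a|<\pi/2$ and all real $v$,
$$\sqrt{\varphi(a+v)\varphi(a-v)}\ge\varphi(a)\max\{0,\,1-v^2/\cos^2a\}.\tag{2}$$
If $|v|\ge\cos a$, the right side is zero. If $|v|<\cos a\le\pi/2-|a|$, both points $a\pm v$ lie in the support, and (2) follows from
$$\cos(a+v)\cos(a-v)=\cos^2a-\sin^2v\ge\cos^2a-v^2.$$

Let $V'$ consist of the columns of $V$ outside $Y$, and let $\Pi$ be the orthogonal projection onto the row space of $V'$. For $i\notin Y$, let $v^i=H\Pi e_i$, extended by zeros on $Y$. Since $V'\Pi=V'$,
$$Vv^i=HVe_i,\qquad\sum_{i\notin Y}\|v^i\|^2=H^2\operatorname{tr}\Pi\le H^2T.$$

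For $i\notin Y$, apply AM–GM, then (2), then the inequality $\prod_j\max\{0,1-b_j\}\ge1-\sum_jb_j$ for $b_j\ge0$:
$$
\begin{aligned}
\frac{\rho(y+HVe_i)+\rho(y-HVe_i)}2
&=\int_{F_y}\frac{\Phi(\xi+v^i)+\Phi(\xi-v^i)}2\,d\xi\\
&\ge\rho(y)\Big(1-\sum_{j\notin Y}(v^i_j)^2\,\mathbb E_\mu[1/\cos^2\xi_j]\Big)\\
&\ge\rho(y)\big(1-150\|v^i\|^2\big).
\end{aligned}
$$
Each term with $i\in Y$ is at least $-2\rho(y)$. The whole sum is therefore at least $-2\rho(y)(|Y|+150H^2T)$. Lemma 2 and $\ln2\le H^2T$ complete the proof. ∎

**Lemma 4.** *Let $I\subseteq[m]$, $t\ge0$, and $\eta=e^{2t}-1$. Let $\sigma$ vanish outside $I$. On $I$, let its entries be independent, each the difference of two independent Poisson$(t)$ variables. Then, for every $y$,*
$$\mathbb E\,\rho(y-HV\sigma)\ge e^{-\eta B}\rho(y)^{1+\eta}.$$

*Proof.* Assume $\rho(y)>0$, and denote the left side by $h(t)$. Then $0<h(t)\le1$.

The vector $\sigma$ is the position at time $t$ of a walk that takes each step $\pm e_i$, for $i\in I$, at rate one. Since $\rho$ is bounded, $h'(t)$ is the expectation of the sum in Lemma 3, evaluated at $y-HV\sigma$. That lemma and Jensen's inequality give
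$$h'(t)\ge-2\,\mathbb E\,\psi\big(\rho(y-HV\sigma)\big)\ge-2\psi(h(t)).$$
Thus $q(t)=B+\ln(1/h(t))$ satisfies $q'\le2q$, and so $q(t)\le e^{2t}q(0)$. Substituting $h(0)=\rho(y)$ proves the claim. ∎

### 2.2 Analysis of Adaptive Measurements

*Proof of Theorem 3.* Fix the procedure's random bits. By Gram–Schmidt, we may assume that its $T$ measurement vectors are always orthonormal. A redundant measurement is replaced by a new orthogonal direction.

The answer sequence $y\in\mathbb R^T$ determines the output $S(y)$ and the measurement matrix $V(y)$. Row $j$ of $V(y)$ depends only on $y_1,\dots,y_{j-1}$.

**Density of the Answers.** The inputs that produce $y$ are exactly the solutions $w$ of $V(y)w=y$. Apply Fubini's theorem successively along the orthonormal measurement directions. This shows that, on input $u+\xi$ with $u$ fixed, the answer sequence has density
$$g_u(y)=\rho_{V(y)}\big(y-V(y)u\big).$$

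Bound $\sqrt{g_u}$ by Lemma 1, and integrate in the order $y_T,\dots,y_1$. Coordinate $j$ of $V(y)u$ depends only on earlier answers, so each integration is a shifted Gaussian integral. Hence
$$\int\sqrt{g_u(y)}\,dy\le2^{T+1}(2\pi^3)^{T/2}\le32^T.$$

Let $g=g_{Hz}(y)$ be the density evaluated at the answers of the actual run. The last display says $\mathbb E\,g^{-1/2}\le32^T$. For $0\le\eta\le1/2$, Jensen's inequality then gives
$$\mathbb E\,g^{-\eta}\le32^{2\eta T}\le e^{7\eta T}.\tag{3}$$

**A Perturbed Run.** Assume $\theta\le K$, since otherwise the probability is zero. Set
$$W=K+H^2T,\qquad t=\frac\theta{480W},\qquad\eta=e^{2t}-1,\qquad\Lambda=1+\frac{t(1-p)}p.$$
Then $\eta\le3t\le1/2$ and $\Lambda\ge\max\{1,t/p\}$.

Let $\sigma^+$ and $\sigma^-$ have independent Poisson$(t)$ entries. Run the same procedure on $H(z+\sigma^+-\sigma^-)+\xi$, and call its output $S'$. We bound
$$R=\mathbb E\Big[\Lambda^{z(S')}\,\mathbf 1\{\sigma^+\text{ and }\sigma^-\text{ vanish on }S'\}\Big]$$
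from both sides.

For the upper bound, condition on $z+\sigma^+$, $\sigma^-$, and $\xi$. This fixes $S'$, and the pairs $(z_i,\sigma_i^+)$ remain independent. The conditional expectation of $\Lambda^{z_i}\mathbf 1\{\sigma_i^+=0\}$ is

- $1$, if $z_i+\sigma_i^+=0$;
- $\Lambda p/(p+(1-p)t)=1$, if $z_i+\sigma_i^+=1$;
- $0$, otherwise.

Therefore $R\le1$.

For the lower bound, write $R$ as an integral over answer sequences:
$$R=\mathbb E_z\int\Lambda^{z(S(y))}\,\mathbb E_{\sigma^\pm}\Big[\mathbf 1\{\sigma^\pm\text{ vanish on }S(y)\}\;g_{H(z+\sigma^+-\sigma^-)}(y)\Big]\,dy.$$
For fixed $y$, the indicated event has probability $e^{-2t|S(y)|}\ge e^{-2tK}$. Conditional on it, Lemma 4 applies with matrix $V(y)$, index set $[m]\setminus S(y)$, and point $y-HV(y)z$. Thus
$$1\ge R\ge e^{-2tK-\eta B}\,\mathbb E_z\int\Lambda^{z(S(y))}g_{Hz}(y)^{1+\eta}\,dy=e^{-2tK-\eta B}\,\mathbb E\big[\Lambda^{z(S)}g^\eta\big].\tag{4}$$
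The last expectation refers to the unperturbed run.

**Tail Bound.** By Cauchy–Schwarz, (3), and (4),
$$\mathbb E\,\Lambda^{z(S)/2}\le\exp\Big(tK+\frac\eta2(B+7T)\Big)\le e^{240tW}=e^{\theta/2}.$$
Markov's inequality gives
$$\Pr(z(S)\ge\theta)\le(e/\Lambda)^{\theta/2}\le(480\,e\,pW/\theta)^{\theta/2}.$$
Since $480e<1400$, the theorem follows. ∎

## 3 A Lower Bound on the Load

The hard instance has nested random layers $L_0\supseteq\dots\supseteq L_{r+1}$. A query reveals something about $L_{j+1}$ only if it is fairly small and contains many elements of $L_j$.

In round $j$, the machines may together identify all of $L_j$. We show that no single machine collects enough of it to look further. Each layer carries fresh noise, because otherwise a machine could collect these elements quickly by group testing.

### 3.1 Construction

Set
$$\varepsilon=\frac\alpha{20},\qquad H=8(r+1)+\frac5\varepsilon,\qquad\theta=\frac{\varepsilon k}{r+1},\qquad K=Hk,\qquad p=\Big(\frac k{\varepsilon n}\Big)^{1/r}.$$
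We may assume $T\le n$ and $k<\varepsilon n$, since otherwise (1) is immediate for $c\le1/20$. In particular, $p<1$.

For $1\le j\le r+1$, *level $j$* consists of a bit $z_j(x)$ and a noise value $\xi_j(x)\sim\varphi$ for each $x\in\mathcal N$. The bits have mean $p$ for $j\le r$, and mean $\varepsilon$ for $j=r+1$. All these variables are independent. Let
$$L_0=\mathcal N,\qquad L_j=\{x\in L_{j-1}:z_j(x)=1\}.$$

Define weights by $w_0(x)=H+1$ and
$$w_j(x)=\begin{cases}3+(H-4j)\,z_j(x)+\xi_j(x),&x\in L_{j-1},\\ w_{j-1}(x),&x\notin L_{j-1}.\end{cases}$$
Finally, let
$$f_j(S)=\min\Big\{Hk,\ \min_{0\le i\le j}\big(iH\theta+w_i(S)\big)\Big\},\qquad f=f_{r+1}.$$
The function $f_j$ depends only on levels $1,\dots,j$.

### 3.2 Analysis of the Instance

**Lemma 5.** *The following properties hold.*

1. *The function $f$ is monotone and submodular, with $f(\emptyset)=0$.*
2. *If $|S|\ge K$ or $|S\cap L_j|\le\theta$, then $f(S)=f_j(S)$.*
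3. *$\mathbb E\,\mathrm{OPT}\ge Hk/4$.*
4. *If a random set $S$ has size at most $k$ and is independent of level $r+1$, then $\mathbb Ef(S)\le3\varepsilon Hk$.*

*Proof.* All noise values have absolute value less than $2$. So for $x\in L_{j-1}$,
$$1\le w_j(x)\le H-4j+5\le w_{j-1}(x).$$
Consequently, $H+1=w_0\ge w_1\ge\dots\ge w_{r+1}\ge1$ pointwise.

(1) Put $b_i=iH\theta$ for $i\le r+1$. Also put $b_{r+2}=Hk$ and $w_{r+2}=0$. Then $f(S)=\min_i(b_i+w_i(S))$, which is monotone and vanishes at $\emptyset$.

Suppose the minima for $A$ and $A'$ are attained at $i$ and $j$ respectively, where $i\le j$. Then
$$
\begin{aligned}
f(A\cap A')+f(A\cup A')&\le b_i+w_i(A\cap A')+b_j+w_j(A\cup A')\\
&=f(A)+f(A')-(w_i-w_j)(A\setminus A')\\
&\le f(A)+f(A').
\end{aligned}
$$

(2) If $|S|\ge K$, both functions equal $Hk$, because $w_0,\dots,w_{r+1}\ge1$. Suppose instead that $|S\cap L_j|\le\theta$. For $j<i\le r+1$, the difference $w_j-w_i$ vanishes outside $L_j$ and is at most $H$ on $L_j$. Hence $iH\theta+w_i(S)\ge jH\theta+w_j(S)$, and these indices do not affect the minimum.

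(3) Each element of $L_{r+1}$ has weight at least $H/2$ under each of $w_0,\dots,w_{r+1}$. Thus $\mathrm{OPT}\ge\frac H2\min\{k,X\}$, where $X=|L_{r+1}|$. The variable $X$ is binomial with mean $n\varepsilon p^r=k$, so
$$\mathbb E\min\{k,X\}=k-\tfrac12\mathbb E|X-k|\ge k-\tfrac12\sqrt k\ge k/2.$$

(4) Outside $L_{r+1}$, we have $w_{r+1}\le5$. Therefore
$$f(S)\le(r+1)H\theta+5k+H\,z_{r+1}(S).$$
Each of the three terms has expectation at most $\varepsilon Hk$. ∎

### 3.3 Analysis of an Arbitrary Algorithm

*Proof of Theorem 1.*

**Integer Values.** Define
$$\tilde f(S)=\lfloor2nf(S)\rfloor+|S|(2n-|S|).$$
This function is monotone and integer-valued, with values $O(rn^2/\alpha)$. Rounding increases any second difference by at most $2$, and the last term has second difference $-2$. So $\tilde f$ is submodular. Moreover,
$$2nf(S)\le\tilde f(S)\le2n\big(f(S)+|S|\big).$$

One query to $f$ answers a query to $\tilde f$. Running the given algorithm on $\tilde f$ therefore yields an algorithm for $f$ with the same rounds and load. Its output $S_{\rm out}$ has expected value at least $\alpha\,\mathrm{OPT}-k$. Averaging over the instance, and using Lemma 5(3) and $k\le\varepsilon Hk$, we get
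$$\mathbb Ef(S_{\rm out})\ge\alpha Hk/4-k\ge4\varepsilon Hk.\tag{5}$$

**A Simulated Run.** Run this algorithm again with the same random bits, but answer every query of round $j$ using $f_j$. Call a round-$j$ query $S$ of the simulated run *deep* if $|S|<K$ and $|S\cap L_j|>\theta$. Let $\mathcal E$ be the event that some query is deep.

If $\mathcal E$ does not occur, Lemma 5(2) and induction over the queries show that the real and simulated runs coincide. The simulated output is independent of level $r+1$. By Lemma 5(4) and $f\le Hk$,
$$\mathbb Ef(S_{\rm out})\le3\varepsilon Hk+Hk\Pr(\mathcal E).$$
Comparing this with (5) gives
$$\Pr(\mathcal E)\ge\varepsilon.\tag{6}$$

**Probability of a Deep Query.** Fix a round $j\le r$, a machine, and a position in that machine's query sequence. Condition on the random bits and on levels $1,\dots,j-1$. This fixes $L_{j-1}$ and the entire simulated history before round $j$.

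Any value $f_j(S)$ can now be computed from the single linear measurement
$$\sum_{x\in S\cap L_{j-1}}\big((H-4j)z_j(x)+\xi_j(x)\big).$$
Consider the procedure that follows the machine up to the chosen query $S$. It outputs $S\cap L_{j-1}$ if that query is made and $|S|<K$, and it outputs $\emptyset$ otherwise.

If $L_{j-1}$ is empty, the query cannot be deep. Otherwise, Theorem 3 applies on the coordinates $L_{j-1}$, with height $H-4j\in[1,H]$. Since $z_j(S\cap L_{j-1})=|S\cap L_j|$, the chosen query is deep with probability at most $\beta^{\theta/2}$, where
$$\beta=\frac{1400\,p\,H^2(k+T)}\theta.$$

**Load.** There are at most $r\ell T\le r\ell n$ queries, so (6) implies $r\ell n\,\beta^{\theta/2}\ge\varepsilon$. Since $\theta\ge\alpha k/(40r)$,
$$\beta\ge\Big(\frac\alpha{20r\ell n}\Big)^{80r/(\alpha k)}.$$
Finally, substitute the bounds on $\beta$ and $\theta$ into $k+T=\beta\theta/(1400pH^2)$. Together with $H\le116r/\alpha$ and $1/p\ge\varepsilon(n/k)^{1/r}$, this gives (1). ∎

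## 4 An Algorithm with Matching Load

We assume $f(\emptyset)=0$. Subtracting $f(\emptyset)$ and adding it back can only improve the ratio. Set
$$\delta=\frac\varepsilon2,\quad\lambda=\Big(\frac nk\Big)^{1/r},\quad b=\Big\lfloor\log_{1+\delta}\frac{4r}\delta\Big\rfloor,\quad J=1+r(b+1),\quad s=\Big\lceil\frac{2rJ\lambda}\delta\Big\rceil,$$
where $\varepsilon$ is the accuracy in Theorem 2.

**Description.** The algorithm shrinks a pool $U_i$ by a factor of $\lambda$ per round. In round $i$, it also finds a value $\Gamma_i$ that bounds, up to a constant, the loss from the discarded elements. It then starts a constant number of threshold processes at the scale $\Gamma_i/k$. Each process is a triple $(\tau,S,C)$, consisting of a threshold, a solution, and a candidate set.

To *scan* a sequence, a process considers its elements in order, and adds $x$ to $S$ whenever $|S|<k$ and $\Delta(x\mid S)\ge\tau$. Samples are uniform and independent, and sampling from an empty set is skipped. An aborted run returns $\emptyset$.

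**Algorithm 1.** Start with $U_0=\mathcal N$ and no processes. For $i=1,\dots,r$:

1. Set $Z_i=\emptyset$. Repeat $k$ times: sample $s$ elements of $U_{i-1}$, and add to $Z_i$ one of largest marginal gain.
2. *Filter:* set $U_i=\{x\in U_{i-1}:\Delta(x\mid Z_i)>2f(Z_i)/k\}$. Abort if $|U_i|>n/\lambda^i$.
3. Set $\Gamma_i=f(Z_i)$ if $i<r$, and $\Gamma_r=\max\{f(Z_r),f(U_r)\}$.
4. If $\Gamma_i>0$, start the processes $\big((1+\delta)^a\Gamma_i/(2k),\,\emptyset,\,U_{i-1}\big)$ for $a=0,\dots,b$.
5. If $i<r$, each process scans $ks$ samples from its set $C$. Then *filter:* set $C=\emptyset$ if $|S|=k$, and otherwise keep only those $x\in C$ with $\Delta(x\mid S)\ge\tau$. Abort if $|C|>n/\lambda^i$.
6. If $i=r$, each process scans all of its set $C$.

Return the best solution $S$ among the processes.

*Proof of Theorem 2.*

**Load and Steps.** In a round $i<r$, every machine performs the same sampling computations using the shared random bits. These cost $O(Jks)=O(k\lambda)$ queries. The results of the filters, including the abort tests, are not needed until the round ends. The filters can therefore be divided among the machines, at a cost of $O(J\lceil n/\ell\rceil)$ queries each.

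In round $r$, all pools and candidate sets have size at most $n/\lambda^{r-1}=k\lambda$. One machine performs the entire round with $O(k\lambda)$ queries.

With $P$ cores, each filter and each batch in Line 1 is evaluated in parallel. A scan tests its next $P$ elements, accepts the first that qualifies, and resumes after that element. A scan of length $m$ thus takes $O(m/P+k)$ steps. The total is $O(T^*/P+k)$ steps.

**Success Probability.** Condition on the past, and consider a filter with nonempty input.

For Line 5, let $q_t$ be the fraction of $C$ that would be accepted at draw $t$. The sequence $q_t$ is nonincreasing. At most $k$ elements are accepted, so $\sum_{t\le ks}\mathbb Eq_t\le k$. The surviving fraction $q_{ks+1}$ therefore has expectation at most $1/s$.

For Line 2, let $q_t$ be the fraction of $U_{i-1}$ whose gain at iteration $t$ of Line 1 exceeds the selected gain. By exchangeability with one more sample, $\mathbb Eq_t\le1/(s+1)$. At least $k/2$ iterations have selected gain at most $2f(Z_i)/k$. By submodularity, every survivor is counted in $q_t$ at each such iteration. The surviving fraction is thus at most $\frac2k\sum_tq_t$, which has expectation at most $2/s$.

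An abort requires some filter to keep more than a $1/\lambda$ fraction of its input. There are at most $rJ$ filters. By Markov's inequality, the abort probability is at most $2rJ\lambda/s\le\delta$.

**Approximation Ratio.** Suppose there is no abort and $\mathrm{OPT}>0$, and let $O$ be optimal. Since $|U_r|\le k$, every $\Gamma_i$ is at most $\mathrm{OPT}$.

Partition $\mathcal N$ into $D_i=U_{i-1}\setminus U_i$ for $i<r$, and $D_r=U_{r-1}$. Any set of at most $k$ elements discarded in Line 2 of round $i$ has value at most
$$f(Z_i)+k\cdot2f(Z_i)/k=3f(Z_i).$$
Adding $f(U_r)$ when $i=r$, we get $f(O\cap D_i)\le4\Gamma_i$ for every $i$. Hence $\mathrm{OPT}\le4\sum_i\Gamma_i$.

There is therefore a first round $i$ with $\Gamma_i\ge\delta\,\mathrm{OPT}/(4r)$. By subadditivity,
$$f(O\cap U_{i-1})\ge\mathrm{OPT}-4\sum_{j<i}\Gamma_j\ge(1-\delta)\,\mathrm{OPT}.$$
One of the processes started in this round satisfies
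$$\frac{\mathrm{OPT}}{2(1+\delta)}\le k\tau\le\frac{\mathrm{OPT}}2.$$

If its final solution has size $k$, then $f(S)\ge k\tau\ge(1/2-\delta)\mathrm{OPT}$. Otherwise, every element of $U_{i-1}$ has final gain below $\tau$, and
$$f(S)\ge f(O\cap U_{i-1})-k\tau\ge(1/2-\delta)\,\mathrm{OPT}.$$
The expected ratio is at least $(1-\delta)(1/2-\delta)\ge1/2-\varepsilon$. ∎

For $r=2$ and $\ell\le\sqrt{n/k}$, the algorithm does not need the unlimited memory of our model. The first-round samples can be distributed with the input. Unless the run aborts, the primary machine receives only $O(\sqrt{nk})$ elements. Such a run uses memory $O(n/\ell)$ per machine and $O(n)$ queries in total.

## 5 Machines versus Cores

*Proof of Corollary 1.* Under the hypotheses, the last factor of (1) is bounded below by a positive constant. Thus $T+k=\Omega(k(n/k)^{1/r})$. For sufficiently small $c_0$, this gives $T=\Omega(k(n/k)^{1/r})$.

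Next, one machine can simulate the whole algorithm in one round with $r\ell T$ queries. Theorem 1, applied with one machine and one round, gives $r\ell T+k=\Omega(n)$. Hence $T=\Omega(n/\ell)$, again for sufficiently small $c_0$.

The step bound follows because $D$ steps give load at most $PD$. Tightness follows from Theorem 2, since $k\le T^*/P$ whenever $P\le(n/k)^{1/r}$. ∎

*Proof of Corollary 2.* We may assume $r\le\ln n$. The last factor of (1) is then $\exp(-O(\ln^2n/k))=\Omega(1)$. With $T\le k$, inequality (1) gives $n/k\le(Cr^3)^r$ for a constant $C$. Taking logarithms proves the claim. ∎

**Comparison with R-DASH.** For fixed accuracy, R-DASH achieves a constant ratio in two MR rounds and $O(\log k\log n)$ adaptive rounds (Chen et al., 2022, Corollary 1). In each adaptive round, a machine makes a number of queries at most linear in the number of elements it holds.

Take $\lceil\sqrt{n/k}\rceil$ machines with $\lceil\sqrt{nk}\rceil$ cores each, which is $O(n)$ cores in total. With high probability, R-DASH then takes $O(\log k\log n)$ steps. If the same cores are separate machines, every constant-ratio two-round algorithm takes $\Omega(\sqrt{nk})$ steps, for $k$ in the range of Corollary 1. A polynomial increase in the number of these machines does not change that bound.

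## 6 Discussion and Conclusion

The point $\ell=\sqrt{n/k}$, which Chen et al. (2022) identified for RandGreeDI, is a limit for all two-round value-query algorithms under the assumptions of Corollary 1. For $r$ rounds, the corresponding point is $(n/k)^{1-1/r}$. Their use of parallelism inside machines is thus necessary for polylogarithmic time in a constant number of rounds.

The results have three limitations. First, the lower bound concerns oracle access, so it does not cover algorithms that read an explicit representation of the objective. Second, we have not optimized the constant in (1) or its dependence on $\alpha$ and $r$. Third, the matching algorithm covers only ratios below $1/2$. For larger ratios the lower bound still holds, but we do not determine the optimal load for a given number of rounds.

## Appendix A: Density and Concentration Bounds

**Fact 1** (Prékopa, 1973). *Integrating a log-concave function over some of its variables gives a log-concave function of the remaining variables.*

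**Fact 2** (Livshyts et al., 2016, Theorem 1.1). *Let $\xi\in\mathbb R^m$ have independent coordinates with densities bounded by $M$. If $V$ has $1\le T<m$ orthonormal rows, then the density of $V\xi$ is at most $(\sqrt2M)^T$ almost everywhere.*

In both of our applications, the product density is continuous and compactly supported. Its integral over $F_y$ is then continuous in $y$, so the bound holds at every $y$.

**Fact 3** (Hoeffding, 1963). *Let the $\xi_i\in[-\pi/2,\pi/2]$ be independent with mean zero. For $a\ne0$ and $u\ge0$,*
$$\Pr(\langle a,\xi\rangle\ge u)\le\exp\big(-2u^2/(\pi^2\|a\|^2)\big).$$
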